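# One Importance Sampling Distribution for All Increasing Path Events of All Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An importance sampling distribution is normally designed for one rare event and one input law. Glasserman and Juneja showed that a mixture of exponential twists serves a whole interval of thresholds for a sum of $n$ iid variables with a given light-tailed law. We show that neither the law nor the shape of the event needs to be known. For each $n$ we construct one explicit distribution for the random numbers that drive an $n$-step real-valued random walk. For every increment law, and every event that is increasing in the path and has probability $e^{-L}$ with $L\ge1$, the relative second moment of the estimator is at most $\exp(C\sqrt L\log^7(n+L))$, where $C$ is an absolute constant. The estimator is therefore asymptotically efficient whenever $L/\log^{14}(n+1)\to\infty$, with no moment or regularity conditions. For large $L\le n^2$, a worst-case cost of $\exp(c\sqrt L)$ is unavoidable, even when the increments are known to be uniform, and even for procedures that query the event adaptively.

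*Key words:* rare-event simulation; importance sampling; random walks; uniform efficiency; heavy tails

## 1. Introduction.

Ruin probabilities, long delays in queues, and large portfolio losses are commonly estimated by importance sampling. The usual route to an efficient method is to determine how the event is most likely to occur and to build a change of measure that imitates this behavior. The answer depends on both the event and the input law, and a plausible choice can be worse than naive simulation (Glasserman and Wang [7]). Yet one often wants many probabilities, under many candidate models. This raises the question of how much a single sampling distribution can do.

Glasserman and Juneja [6] study this question for the tail of a random walk $S_n=X_1+\cdots+X_n$ with a given light-tailed increment law. They show that no single exponential twist is efficient for $P(S_n\ge na)$ over an interval of values of $a$, whereas a mixture of twists is. Their events form a one-parameter family, and their sampler is built from the moment generating function of the increments.

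We let the event be $\{(S_1,\dots,S_n)\in\Gamma\}$ for an arbitrary increasing Borel set $\Gamma$, and we let the increment law be arbitrary as well. This class contains tails of sums, crossings of curved boundaries, long busy periods, and weighted sums with decreasing nonnegative weights. Theorem 2.1 gives one distribution, depending only on $n$, whose relative second moment on every such event of probability $e^{-L}$, $L\ge 1$, is at most
$$\exp\big(C\sqrt L\,\log^7(n+L)\big).$$
Naive simulation gives $e^L$. The bound is nonasymptotic, so the law and the event may vary with $n$. Theorem 5.1 shows that the power $\sqrt L$ cannot be lowered in the range $L\le n^2$, whether by using the law or by adapting to the event through queries. In this worst-case sense, and up to logarithmic factors in the exponent, a fixed sampler that knows nothing about the problem is optimal.

Earlier efficiency results use more structure. For light tails, Siegmund [14], Sadowsky and Bucklew [13], and Chan and Lai [2] use exponential twists or their mixtures, and Dupuis and Wang [5] use subsolutions of an equation determined by the problem. Bucklew et al. [1] use a mixing measure that does not depend on the increment law, but its components are twists of that law. Chen et al. [3] treat a broad class of path events for regularly varying increments. Hazard rate twisting (Juneja and Shahabuddin [10]) and the transform likelihood ratio method (Kroese and Rubinstein [11]) change the law of standardized inputs, as we do. Closest in aim is the work of Deo and Murthy [4], whose sampler is efficient across many models. There the dimension is fixed, the loss is asymptotically homogeneous, and the input tails satisfy regularity conditions.

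No large deviations principle is available in our generality, and the proof does not locate a most likely path. The sampler is a tree of Bernoulli choices with randomly twisted parameters, which are redrawn at times determined by the sample. Its likelihood ratio at a point $y$ is bounded in terms of the probability of a cell of points that share certain counts with $y$. We then show that a small, heavy-tailed random translation moves a fixed fraction of this cell into every increasing path event containing $y$. The construction borrows the mixing of twists from [6], Pólya trees from Bayesian statistics (Mauldin et al. [12]), restarts from universal coding (Willems [15]), and defensive mixing from Hesterberg [8].

Section 2 defines the class of events and states the upper bound. We construct the sampler in §3 and bound its second moment in §4. Lower bounds are proved in §5, and §6 concludes.

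## 2. Importance sampling and increasing events.

### 2.1. Common inputs.

Under $P$, let $Y=(Y_1,\dots,Y_n)$ have independent standard exponential coordinates, with values in $\Omega=(0,\infty)^n$. For any distribution function $F$ on the real line, the function $\psi(y)=F^{-1}(1-e^{-y})$ is nondecreasing, and the variables $X_i=\psi(Y_i)$ are iid with law $F$. Thus every random walk is a function of $Y$.

Let $Q$ be a probability measure on $\Omega$ with $P\ll Q$, and let $R=dP/dQ$. Under $Q$, the variable $R1_A$ is an unbiased estimator of $P(A)$. The number of replications needed for a given relative precision is governed by the relative second moment
$$V(Q,A)=\frac{E_Q[R^21_A]}{P(A)^2}.$$
Along a sequence of problems with $P(A)\to0$, the estimator is *asymptotically efficient* if $\log V(Q,A)=o(\log(1/P(A)))$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

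### 2.2. The class of events.

For $y\in\Omega$ and an interval $I$, write
$$N_I(s)=\#\{i\le s:y_i\in I\}.$$
A prime on such a quantity means that it is computed from a second point $y'$. We write $y'\succeq y$ if
$$N'_{[a,\infty)}(s)\ge N_{[a,\infty)}(s)\qquad\text{for all }a>0\text{ and }s\le n. \tag{1}$$
This is a continuous analogue of the Bruhat order on permutations. Let $\mathcal M_n$ be the class of Borel sets $A\subseteq\Omega$ such that $y\in A$ and $y'\succeq y$ imply $y'\in A$. It is closed under finite unions and intersections.

**Example 2.1.** Condition (1) says that, for each $s$, the order statistics of $y'_1,\dots,y'_s$ dominate those of $y_1,\dots,y_s$. Hence $\sum_{i\le s}\psi(y_i')\ge\sum_{i\le s}\psi(y_i)$ for every nondecreasing $\psi$. It follows that
$$\{(S_1,\dots,S_n)\in\Gamma\}\in\mathcal M_n$$
for every increment law and every Borel set $\Gamma\subseteq\mathbb R^n$ that is increasing in each coordinate. Particular cases are $\{S_n\ge x\}$, $\{S_k\ge x_k\text{ for some }k\}$, $\{S_k\ge x_k\text{ for all }k\}$, and $\{\sum_ke^{S_k}\ge x\}$.

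**Example 2.2.** If $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, then $\sum_iw_iX_i=\sum_s(w_s-w_{s+1})S_s$. So the tail of any nonnegatively weighted iid sum is covered once the summands are numbered by decreasing weight. The class also contains the upper tail events of every symmetric nondecreasing Borel function of $X_1,\dots,X_n$.

### 2.3. A uniform bound.

**Theorem 2.1.** *Let $Q_n$ be the measure defined in (5) below, which depends only on $n$. There is an absolute constant $C$ such that, for all $n\ge1$, $L\ge1$, and $A\in\mathcal M_n$ with $P(A)\le e^{-L}$,*
$$E_{Q_n}[R^21_A]\le\exp\big(-2L+C\sqrt L\,\log^7(n+L)\big). \tag{2}$$
*In particular, $Q_n$ is asymptotically efficient along any sequence of pairs $(n,A)$ with $A\in\mathcal M_n$, $P(A)>0$, and $\log(1/P(A))/\log^{14}(n+1)\to\infty$.*

The last condition holds for probabilities of order $\exp(-cn^{\beta})$ with any $\beta>0$. These arise in light-tailed large and moderate deviations and with Weibull tails. It also holds for every increment law when $n$ is fixed and $P(A)\to0$.

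## 3. A mixture of twists with restarts.

### 3.1. Construction.

Fix $B\in\{4,16,64,\dots\}$, which will be of order $L$. Let $n'$ be the smallest power of two with $n'\ge n$, and put
$$b=\sqrt B,\qquad \ell=\log_2(4nB),\qquad\delta=2^{-\ell}.$$

A *node* is an interval $I=[(j-1)w,jw)$ with $w\in\{B,B/2,\dots,1/n'\}$ and $1\le j\le B/w$, where a right endpoint equal to $B$ is replaced by $\infty$. We call $w$ its width and $j$ its index, and write $a_I=(j-1)w$. The nodes form a binary tree with root $[0,\infty)$, at most $\ell$ depths, and fewer than $2^\ell$ nodes. Set
$$\pi(I)=P(Y_1\in I),\qquad m(I)=\min\{P(Y_1\ge\inf I),\,P(Y_1<\sup I)\}.$$

Divide time into the *epochs* $\{i\le n:T/2<i\le T\}$, for $T=1,2,4,\dots,n'$. There are at most $\ell$ of them. In the epoch with parameter $T$, define the tolerance
$$h_I=\sqrt{Tm(I)}+b.$$
If $I$ is a child of $J$ and $p=\pi(I)/\pi(J)$, then
$$ph_J\le h_I\le h_J. \tag{3}$$
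Indeed, $m(I)\le m(J)$. Also $0\le m(J)-\pi(J)\le m(I)-\pi(I)$, which gives $pm(J)\le m(I)$.

As $y_1,y_2,\dots$ are revealed, nodes other than the root give *signals*. The count of a node is the number of values that have fallen in it during the current epoch. The following rules start afresh in each epoch.

- **(S1)** A node with index $j\le b$ signals when its count reaches one of $g_1,g_2,\dots$, where $g_0=0$ and $g_{r+1}=\lfloor(1+j/b)g_r\rfloor+1$. It also signals at the last step of the epoch.
- **(S2)** A node with $a_I\ge\ell$ signals when its count reaches a positive multiple of $\lceil b/a_I\rceil$.
- **(S3)** A node with $a_I<\ell$ signals when the increase in its count since its last (S3) signal, or since the start of the epoch if there is none, differs by at least $h_I$ from $\pi(I)$ times the elapsed time.

The measure $Q^B$ generates $Y_1,\dots,Y_n$ in turn. To generate $Y_i$, start at the root, and at each internal node $J$ move to the upper child with probability $\theta_J$ and to the lower child otherwise. On reaching a leaf, draw $Y_i$ from the exponential law conditioned on that leaf.

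Let $p_J=\pi(\text{upper child of }J)/\pi(J)$. Taking $\theta_J=p_J$ throughout would give $P$. Instead, $\theta_J$ equals $p_J$ with probability $1-\delta$ and is uniform on $(0,1)$ with probability $\delta$. It is drawn independently at the start of each epoch, and again after each step at which a strict descendant of $J$ signals. We call such a step a *reset* of $J$.

The resets of $J$ divide each epoch into *runs*. A run is *closed* if it ends with a reset, so each node has at most one open run per epoch. If $J$ is visited $u$ times during a run and $k$ of these visits go to the upper child, put $\beta=\binom ukp_J^k(1-p_J)^{u-k}$. The runs are determined by $y$, and $\int_0^1\theta^k(1-\theta)^{u-k}d\theta=1/\big((u+1)\binom uk\big)$. Integrating out the parameters therefore gives
$$q_B(y):=\frac{dQ^B}{dP}(y)=\prod_{J}\ \prod_{\text{runs of }J}\Big(1-\delta+\frac{\delta}{(u+1)\beta}\Big). \tag{4}$$
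Finally, set
$$Q_n=\frac12P+\sum_{j\ge1}\frac1{2j(j+1)}\,Q^{4^j}. \tag{5}$$

**Remark 3.1 (Implementation).** Parameters need be drawn only when a node is visited, and signals at the end of an epoch do not affect the sampler. Any other signal from a node that is not currently visited comes from (S3), at a time that can be scheduled in advance. A node $I$ gives at most $n\pi(I)$ such signals. Hence sampling from $Q^B$ and evaluating (4) take $O(n\ell^2)$ arithmetic and table operations. The proof of (2) uses only $P$ and one component with $B<400L$. If only $L\le\bar L$ is of interest, the weight of the components with $B\ge400\bar L$ can be moved to $P$. A replication then takes $O(n\log^3(n+\bar L))$ operations.

### 3.2. The number of restarts.

Until the proof of Theorem 2.1, we assume that
$$\ell\ge\ell_0\quad\text{and}\quad b\ge\ell^7, \tag{6}$$
where $\ell_0$ is a sufficiently large absolute constant. A *grid point* is a multiple of $1/n'$ in $(0,B/2]$. There are at most $4^\ell$ pairs $(s,a)$ with $s\le n$ and $a$ a grid point.

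We use the standard bound that a sum of independent Bernoulli variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $\mathcal G$ be the set of $y$ with the following three properties.

- **(G1)** $\sum_iy_i1\{y_i\ge\ell\}<B/2$. In particular, $\max_iy_i<B/2$.
- **(G2)** $N_{[0,a)}(s)\ge s(1-e^{-a})/2$ whenever $a$ is a grid point and $sa\ge B$.
- **(G3)** In each epoch, the nodes of each depth give fewer than $\lceil4\ell b\rceil$ signals in total under (S3).

**Lemma 3.1.** *We have $P(\mathcal G^c)\le e^{-B/50}$. Each $y\in\mathcal G$ has at most $2b\ell^5$ closed runs in total.*

**Proof.** We have $E\exp(Y_11\{Y_1\ge\ell\}/4)\le1+\frac43e^{-3\ell/4}\le1+1/n$. So (G1) fails with probability at most $e^{1-B/8}$.

Consider one pair $(s,a)$ in (G2). If $a\le4$, then $1-e^{-a}\ge a/5$, and the failure probability is at most $e^{-sa/40}$. If $a>4$, failure requires at least $s/2$ of the first $s$ values to be at least $a$. This has probability at most $2^se^{-sa/2}\le e^{-sa/4}$. Thus (G2) fails with probability at most $4^\ell e^{-B/40}$.

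For (G3), fix an epoch and a positive depth, with width $w$. At most $\ell/w+1$ nodes of this depth have $a_I<\ell$. Each of them satisfies $\pi(I)/P(Y_1\ge\inf I)\le\min\{1,w\}$ and $\pi(I)/P(Y_1<\sup I)\le1/j$. Summing over these nodes gives $\sum_I\pi(I)/m(I)\le3\ell$.

Suppose they give $k=\lceil4\ell b\rceil$ signals under (S3). Then there are $k$ disjoint rectangles $(t_r,t_r']\times I_r$ whose counts $Z_r$ differ from $\mu_r=(t_r'-t_r)\pi(I_r)$ by at least $h_{I_r}$. Fix the rectangles and the signs of the differences, and put $\lambda_r=\pm b/h_{I_r}\in[-1,1]$ with these signs. The event in question implies $\sum_r\lambda_r(Z_r-\mu_r)\ge4\ell B$. By independence of the $Y_i$ and disjointness of the rectangles,
$$\log E\,e^{\sum_r\lambda_r(Z_r-\mu_r)}\le\sum_r\mu_r(e^{\lambda_r}-1-\lambda_r)\le B\sum_r\frac{\mu_r}{h_{I_r}^2}\le3\ell B.$$
So the event has probability at most $e^{-\ell B}$. There are at most $8^{\ell k}\le e^{11\ell^2b}$ choices of rectangles and signs, and at most $\ell^2$ choices of epoch and depth. By (6), property (G3) fails with probability at most $e^{-B}$. The first assertion follows.

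Now let $y\in\mathcal G$. A node of index $j\le b$ gives at most $2+(b/j)\log_2n\le b\ell/j$ signals per epoch under (S1). Summing over indices, depths, and epochs gives at most $b\ell^4$. Under (S2), each depth gives at most $\sum_{I:a_I\ge\ell}N_I(n)a_I/b\le b$ signals, by (G1). Under (S3) there are at most $5b\ell^3$ signals. The total is at most $2b\ell^4$, and each signal closes at most $\ell$ runs. ∎

### 3.3. The likelihood ratio and the probability of a cell.

Fix $y$. Within an epoch, write $\tilde N_I(t)$ for the count of $I$ at time $t$. For an internal node $J$, let $\mathcal P_J$ consist of the time just before the epoch begins, together with $t-1$ and $t$ for each reset $t$ of $J$ in the epoch. These sets are computed from $y$. They are nested: $\mathcal P_I\subseteq\mathcal P_J$ when $I$ is an internal child of $J$.

The *cell* $\mathcal K=\mathcal K(y)$ is the set of $y'$ such that, in every epoch,
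$$\tilde N'_I(t)=\tilde N_I(t)\quad\text{for all internal }J,\text{ both children }I\text{ of }J,\text{ and all }t\in\mathcal P_J. \tag{7}$$

Call the interval $(t_0,t_1]$ between consecutive elements of $\mathcal P_J$ a *piece* of $J$. Under $P$, reveal the routes of all $n$ values one depth at a time. Suppose (7) holds at depths above $J$. By nestedness, $J$ then has the same number of visits in each of its pieces as it has for $y$. The conditional probability that (7) holds at $J$ is thus a product of binomial probabilities, one for each piece. It does not depend on which indices visit $J$. This has two consequences.

(a) $P(\mathcal K)$ is the product of these binomial probabilities over all pieces of all nodes.

(b) Under $P(\cdot\mid\mathcal K)$, given the routes down to the depth of $J$, the visits in each piece of $J$ are divided between its children uniformly at random, subject to the prescribed totals. Visits after $\max\mathcal P_J$ are routed independently, as under $P$.

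**Lemma 3.2.** *For $y\in\mathcal G$, we have $1/q_B(y)\le e^{Cb\ell^6}P(\mathcal K(y))$.*

**Proof.** Let $M$ be the number of closed runs. The open runs contribute at least $(1-\delta)^{\ell2^\ell}\ge4^{-\ell}$ to (4). Each closed run contributes at least $4^{-\ell}/\beta$.

The pieces of a closed run are its last step and, if there are any, its earlier steps taken together. The product of their binomial probabilities is $\beta$ times one of $1$, $k/u$, or $(u-k)/u$. This product is positive, so it is at least $\beta/n\ge2^{-\ell}\beta$. By (a),
$$\frac1{q_B(y)}\le4^{\ell(M+1)}\prod_{\text{closed runs}}\beta\le8^{\ell(M+1)}P(\mathcal K).$$
Lemma 3.1 completes the proof. ∎

## 4. Bounding the second moment.

It remains to show that $P(\mathcal K(y))$ is not much larger than $P(A)$ when $y\in A\cap\mathcal G$ and $A\in\mathcal M_n$. We first measure how far the points of the cell are from dominating $y$. We then close the gap by a random translation.

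### 4.1. Deficits within a cell.

For $y'\in\mathcal K(y)$, define the *deficit*
$$\Delta(s,a)=N_{[a,\infty)}(s)-N'_{[a,\infty)}(s)=N'_{[0,a)}(s)-N_{[0,a)}(s),$$
and put $v(a)=e^{-a}(1-e^{-a})$.

**Lemma 4.1.** *There is a set $\mathcal K^*\subseteq\mathcal K$ with $P(\mathcal K^*)\ge P(\mathcal K)/2$ such that, for all $y'\in\mathcal K^*$, $s\le n$, and grid points $a$,*
$$\Delta(s,a)\le\sum_{i\le s:\,y_i'<a}\min\Big\{1,\frac{2a}{b(a-y_i')}\Big\}, \tag{8}$$
$$\Delta(s,a)\le\ell^2b/a\qquad\text{if }a\ge\ell, \tag{9}$$
$$\Delta(s,a)\le\ell^4\sqrt{B+sv(a)}. \tag{10}$$

**Proof.** Each of $[0,a)$ and $[a,\infty)$ is a disjoint union of at most $\ell$ nodes of distinct widths. We show that (8) and (9) hold throughout $\mathcal K$, and that (10) holds on at least half of it.

*Proof of (8).* Let $I$ be a node other than the root, with index $j\le b$, and suppose $g_r\le\tilde N_I(s)<g_{r+1}$. Apply (7) at the step before the count reaches $g_{r+1}$, or at the end of the epoch if it never does. This gives
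$$\tilde N_I'(s)\le g_{r+1}-1\le(1+j/b)\tilde N_I(s).$$
Summing over epochs yields $N'_I(s)\le(1+j/b)N_I(s)$, and hence
$$N_I'(s)-N_I(s)\le\min\{1,j/b\}\,N_I'(s).$$
The last inequality is trivial for $j>b$. If $I$ has width $w$ and occurs in the decomposition of $[0,a)$, then $jw\le a$ and $a-a_I<2w$. So $j\le2a/(a-y_i')$ for each $y_i'\in I$. Summing over these nodes gives (8).

*Proof of (9).* If $a\ge\ell$, every node $I$ in the decomposition of $[a,\infty)$ obeys (S2). Apply (7) at its most recent (S2) signal, or at the start of the epoch. This gives $\tilde N_I(s)-\tilde N'_I(s)\le\lceil b/a_I\rceil-1\le b/a$. Now sum over nodes and epochs.

*Proof of (10).* First observe that, on a time interval within an epoch that contains no signal of $I$,
$$\big|\text{increase in the count of }I\text{ for }y\ -\ \pi(I)\cdot\text{length of the interval}\big|\le2h_I. \tag{11}$$
If $a_I<\ell$, this follows from (S3). Otherwise the increase is at most $b$ by (S2), and $n\pi(I)\le1$.

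Draw $y'$ from $P(\cdot\mid\mathcal K)$. Let $I$ be a child of $J$, let $p=\pi(I)/\pi(J)$, and let $s\notin\mathcal P_J$ be a time in the epoch. Let $t_0$ be the last element of $\mathcal P_J$ before $s$. Write $x_I(r)=\tilde N_I(r)-\tilde N_I(t_0)$, and define $x_J,x_I',x_J'$ likewise. By (b), given the routes down to the depth of $J$, there are two cases.

- If $\mathcal P_J$ has a next element $t_1>s$, then $x_I'(s)$ is hypergeometric with mean $\mu=x'_J(s)x_I(t_1)/x_J(t_1)$, where $0/0=0$.
- Otherwise $x'_I(s)$ is binomial with mean $\mu=px_J'(s)$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding [9, Theorem 4]). In both cases, Bernstein's inequality therefore gives
$$|x_I'(s)-\mu|\le2\sqrt{\mu\ell}+2\ell \tag{12}$$
except with probability at most $2e^{-2\ell}$. There are at most $4^\ell$ pairs $(I,s)$. So the set $\mathcal K^*$ on which (12) always holds has conditional probability at least $1/2$.

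We claim that on $\mathcal K^*$, for each node $I$ of depth $d$ and each time $s$,
$$|\tilde N_I'(s)-\tilde N_I(s)|\le5d\sqrt\ell\,h_I. \tag{13}$$
This is clear at the root. Assume it for a node $J$ of depth $d$, and let $I$ be a child of $J$. By (7) we may suppose $s\notin\mathcal P_J$.

If $t_1$ exists, it is not a reset of $J$, since otherwise $t_1-1\ge s$ would lie in $\mathcal P_J$. Thus neither child of $J$ signals in $(t_0,t_1]$. If $t_1$ does not exist, neither child signals in the rest of the epoch after $t_0$. For $r$ in this range, (11) for the two children and (3) give
$$|x_I(r)-px_J(r)|\le2h_I+4ph_J\le6h_I.$$
In the hypergeometric case, take $r=t_1$ and use $x_J'(s)\le x_J(t_1)$ to get $|\mu-px_J'(s)|\le6h_I$. In the binomial case this difference is zero. Now take $r=s$ and use the induction hypothesis and (3):
$$|\mu-x_I(s)|\le12h_I+p\,|\tilde N_J'(s)-\tilde N_J(s)|\le(12+5d\sqrt\ell)\,h_I.$$
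By (11), $x_I(s)\le T\pi(I)+2h_I\le h_I^2+2h_I$. Since $h_I\ge\ell^7$, it follows that $\mu\le2h_I^2$, and the right side of (12) is at most $3\sqrt\ell\,h_I$. Since $12\le2\sqrt\ell$, this proves (13) at depth $d+1$.

Finally, decompose whichever of $[0,a)$ and $[a,\infty)$ has the smaller probability. Its nodes satisfy $m(I)\le2v(a)$. Every epoch meeting $\{1,\dots,s\}$ has $T<2s$, so $h_I\le3\sqrt{B+sv(a)}$. Summing (13) over nodes and epochs gives $\Delta(s,a)\le15\ell^{7/2}\sqrt{B+sv(a)}$, which implies (10). ∎

### 4.2. A random translation.

Put $\kappa=12\ell^5b$ and $\gamma=8\ell^4$. By (6), $\kappa\le B$ and $\gamma\le b$. Let $\xi_i\in[0,B]$ and $\eta_i\in[0,\ell]$, $i\le n$, be independent of one another and of $Y$, with
$$P(\xi_i\ge x)=\min\Big\{1,\frac\kappa{ix}\Big\}\quad(0<x\le B),\qquad P(\eta_i\ge x)=\frac{\gamma e^{-x}}{\sqrt{B+iv(x)}}\quad(0<x\le\ell).$$
The second expression equals $\gamma\,(Be^{2x}+i(e^x-1))^{-1/2}$, so it is decreasing in $x$ and at most one.

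**Lemma 4.2.** *Let $y\in\mathcal G$ and $y'\in\mathcal K^*$. With probability at least $1/2$,*
$$y'+\xi+\eta+(1/n',\dots,1/n')\succeq y\qquad\text{and}\qquad\sum_i\xi_i\le4\kappa\ell^2.$$

**Proof.** Fix $s$ and a grid point $a$ with $\Delta=\Delta(s,a)\ge1$. Among the indices $i\le s$ with $y_i'<a$, say that $i$ *crosses* if $y_i'+\xi_i+\eta_i\ge a$. Crossings are independent. Let $\rho_i$ be their probabilities. We show that fewer than $\Delta$ indices cross with probability at most $e^{-2\ell}$. By the Bernoulli bound in §3.2, a sufficient condition is
$$\sum_i\rho_i\ge\max\{2\Delta,16\ell\}. \tag{14}$$

Suppose first that $sa\le B$. The indices with $\rho_i=1$ cross surely. Subtract their number from $\Delta$ to obtain an integer $\Delta_0$, which we may assume is at least one. Every other index has
$$\rho_i\ge\frac{\kappa}{s(a-y_i')}\ge6\ell^5\,\frac{2a}{b(a-y_i')}.$$
By (8), these probabilities sum to at least $6\ell^5\Delta_0$. So (14) holds for the remaining indices, with $\Delta_0$ in place of $\Delta$.

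Suppose next that $sa>B$. Since $\Delta\ge1$, property (G2) shows that at least $s(1-e^{-a})/2$ indices $i\le s$ have $y_i'<a$. Each has $\rho_i\ge P(\xi_i\ge a)\ge\kappa/(sa)$, so
$$\sum_i\rho_i\ge\frac{\kappa}{4\max\{1,a\}}=\frac{3\ell^5b}{\max\{1,a\}}.$$
If $a\ge\ell$, this is at least $3\ell^3\Delta$ by (9), and (14) holds. If $a<\ell$ and $sv(a)\le B$, it is at least $3\ell^4b$, and (14) follows from (10). If $a<\ell$ and $sv(a)>B$, we use $\rho_i\ge P(\eta_i\ge a)$ instead:
$$\sum_i\rho_i\ge\frac{\gamma\,sv(a)}{2\sqrt{B+sv(a)}}\ge2\ell^4\sqrt{B+sv(a)}.$$
Again (14) follows from (10).

Thus, except with probability $4^\ell e^{-2\ell}\le1/4$, the point $y'+\xi+\eta$ satisfies the inequalities (1) at all grid points. Adding $1/n'$ to every coordinate extends them to all $a\le B/2$. For $a>B/2$ they hold by (G1).

Finally, $E\xi_i\le(\kappa/i)(1+\log(nB))\le\kappa\ell/i$, so $E\sum_i\xi_i\le\kappa\ell^2$. By Markov's inequality, $\sum_i\xi_i$ exceeds $4\kappa\ell^2$ with probability at most $1/4$. ∎

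The translation $\xi$ is inexpensive because its total size is small. The total size of $\eta$ need not be small, but adding $\eta$ changes the law of $Y$ only slightly.

**Lemma 4.3.** *Let $\alpha=b/(8\ell^5)$. For every Borel set $D\subseteq\Omega$,*
$$P(Y+\eta\in D)\le e^{32b\ell^5}\,P(D)^{1-1/\alpha}.$$

**Proof.** Let $H_i(x)=e^xP(\eta_i\ge x)$ for $x>0$, and let $\bar H_i(x)=\int_0^xH_i$. The density of $Y_i+\eta_i$ with respect to the exponential law is
$$f_i(x)=E[e^{\eta_i};\eta_i<x]=1+\bar H_i(x)-H_i(x).$$
We have $0\le H_i\le\gamma/b$, and $H_i$ vanishes beyond $\ell$. Hence $|f_i-1|\le\gamma\ell/b=1/\alpha$.

Integration by parts gives $E\bar H_i(Y_i)^2=2E[\bar H_i(Y_i)H_i(Y_i)]$. Therefore
$$E(f_i(Y_i)-1)^2=EH_i(Y_i)^2\le\gamma^2\int_0^1\frac{dt}{B+it(1-t)}\le\frac{4\gamma^2\ell}{i}.$$
Since $Ef_i(Y_i)=1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ef_i(Y_i)^\alpha\le Ee^{\alpha(f_i(Y_i)-1)}\le\exp(4\alpha^2\gamma^2\ell/i).$$
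The $L^\alpha(P)$ norm of $\prod_if_i(Y_i)$ is thus at most $\exp(4\alpha\gamma^2\ell^2)=e^{32b\ell^5}$. Since $\alpha>1$, the result follows from Hölder's inequality. ∎

### 4.3. Proof of Theorem 2.1.

Let $B=4^j$ be the smallest power of four with $B\ge100L$. Then $b\le20\sqrt L$ and $\ell\le C\log(n+L)$.

By (5), $R\le2$, so
$$E_{Q_n}[R^21_A]=E_P[R1_A]\le2e^{-L}.$$
If (6) fails, then either $L$ is bounded by an absolute constant or $L\le b\sqrt L\le\ell^7\sqrt L$. In either case this bound already gives (2). We therefore assume (6).

Let $y\in A\cap\mathcal G$. Because $A\in\mathcal M_n$, Lemmas 4.1 and 4.2 give
$$P\Big(Y+\eta+\xi+(1/n',\dots,1/n')\in A,\ \sum_i\xi_i\le4\kappa\ell^2\Big)\ge\frac{P(\mathcal K(y))}4.$$
Conditioning on $\xi$, we find a deterministic vector $z\ge0$ with $\sum_iz_i\le4\kappa\ell^2+1$ such that
$$P(Y+\eta\in D)\ge P(\mathcal K(y))/4,\qquad D=\{x\in\Omega:x+z\in A\}.$$
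Translating the exponential density shows that $P(D)\le e^{\sum z_i}P(A)\le e^{\sum z_i-L}$. By Lemma 4.3 and the bound $L/\alpha\le8b\ell^5$,
$$P(\mathcal K(y))\le\exp(-L+Cb\ell^7).$$
Lemma 3.2 now gives $1/q_B\le\exp(-L+Cb\ell^7)$ on $A\cap\mathcal G$.

We use $R\le2j(j+1)/q_B$ on $A\cap\mathcal G$ and $R\le2$ elsewhere. Lemma 3.1 gives $P(\mathcal G^c)\le e^{-2L}$, so
$$E_P[R1_A]\le2j(j+1)\,e^{-2L+Cb\ell^7}+2e^{-2L}.$$
This proves (2). For the last assertion of the theorem, take $L=\log(1/P(A))$ and note that $\log(n+L)\le\log(n+1)+\log L$. ∎

**Remark 4.1 (Other time origins).** Suppose $A$ is a union of $r$ events, each belonging to $\mathcal M_n$ after a known relabeling of the indices. The equal mixture of the $r$ relabeled copies of $Q_n$ satisfies (2) with an extra factor $r^2$. Cyclic relabelings, with $r=n$, cover the event $\{\max_{i\le k}(X_i+\dots+X_k)\ge x\}$. This gives the tail of the largest waiting time over a finite horizon in an initially empty GI/GI/1 queue, for arbitrary service and interarrival laws.

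## 5. Lower bounds.

We compare $Q_n$ with all other sampling distributions, and also with procedures that learn about the event as they run. A *query procedure* chooses points of $\Omega$ sequentially, possibly at random, and is told whether each lies in $A$. It is *accurate* on a class of events if, for each $A$ in the class, its output lies in $[P(A)/2,2P(A)]$ with probability at least $2/3$.

By Theorem 2.1 and Chebyshev's inequality, $\exp(C\sqrt L\log^7(n+L))$ independent draws from $Q_n$ give an accurate procedure on $\{A\in\mathcal M_n:P(A)\ge e^{-L}\}$.

**Theorem 5.1.** *There are absolute constants $c,L_0>0$ with the following property. Consider either of these settings.*

(i) *$\mathcal E$ consists of the events $\{(S_1,\dots,S_n)\in\Gamma\}$ with $\Gamma$ an increasing Borel set and increments uniform on $(-1,0)$; $L_0\le L\le n^2$; and $\Phi=\sqrt L$.*

(ii) *$\mathcal E=\mathcal M_n$; $L_0\le L\le n$; and $\Phi=\min\{L,\sqrt{L\log n}\}$.*

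*Let $\mathcal E_L=\{A\in\mathcal E:P(A)\ge e^{-L}\}$. Then every $Q$ with $P\ll Q$ has $V(Q,A)\ge e^{c\Phi}$ for some $A\in\mathcal E_L$. Moreover, every query procedure that is accurate on $\mathcal E_L$ uses at least $e^{c\Phi}$ queries in the worst case.*

**Proof.** In each setting we find an integer $k\ge c\Phi$, a number $\Lambda$, and events $A_\sigma\in\mathcal E_L$ for $\sigma\in\{0,1\}^k$, such that
$$A_\sigma\cap A_\tau=A_{\sigma\vee\tau},\qquad2^{-k}e^{-\Lambda-40|\sigma|}\le P(A_\sigma)\le e^{-\Lambda-40|\sigma|}. \tag{15}$$
Here $|\sigma|$ is the number of ones and $\vee$ is the coordinatewise maximum.

In setting (i), we have $X_i=-e^{-Y_i}$. Take $k=\lfloor\sqrt L/10\rfloor$ and $a_j=40(2(k-j)+1+\sigma_j)$, and let
$$A_\sigma=\{S_j\ge-e^{-a_j}\text{ for all }j\le k\}.$$
This event is contained in $\{Y_j\ge a_j,\ j\le k\}$. It contains $\{Y_j\ge a_j+\log2,\ j\le k\}$, because $\sum_{i\le j}e^{-a_i}\le2e^{-a_j}$. Thus (15) holds with $\Lambda=40k^2$, and $P(A_\sigma)\ge e^{-100k^2}\ge e^{-L}$.

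In setting (ii), take
$$h=\big\lfloor\min\{L,\log n\}/100\big\rfloor,\qquad r=\big\lfloor\sqrt{L/(80h)}\big\rfloor,\qquad k=rh.$$
Starting at index 1, lay out consecutive blocks labeled $(g,j)$, with $1\le g\le h$ and $1\le j\le r$, in lexicographic order. Give block $(g,j)$ length $2^g$. The total length is at most $r2^{h+1}\le n$. Let $A_\sigma$ require
$$Y_i\ge40\cdot2^{-g}(2r-j+\sigma_{g,j})\quad\text{for every }i\text{ in block }(g,j)\text{ and every }(g,j).$$
These thresholds are nonincreasing in $i$. So $A_\sigma$ consists of lower bounds on the running minima of $Y$, and it belongs to $\mathcal M_n$. Property (15) holds with $\Lambda=40\sum_{g,j}(2r-j)$, and $P(A_\sigma)\ge e^{-80r^2h}\ge e^{-L}$.

The rest of the argument is common to both settings. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Choose words greedily and then keep those with the most frequent value of $|\sigma|$. This gives a set $\Sigma$ of $M\ge e^{k/8}/(k+1)$ words with equal $|\sigma|$ and pairwise distances greater than $k/4$. For $L_0$ large, $M/3\ge e^{c\Phi}$.

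Let $A_*$ be the union of the sets $A_\sigma\cap A_\tau$ over distinct $\sigma,\tau\in\Sigma$. Then $A_*\in\mathcal E_L$. For such pairs $|\sigma\vee\tau|\ge|\sigma|+k/8$, so (15) gives
$$P(A_*)\le8^ke^{-5k}P(A_\sigma)<P(A_\sigma)/4\qquad(\sigma\in\Sigma).$$
The sets $D_\sigma=A_\sigma\setminus A_*$, $\sigma\in\Sigma$, are disjoint.

Given $Q$, choose $\sigma\in\Sigma$ with $Q(D_\sigma)\le1/M$. By the Cauchy–Schwarz inequality,
$$E_Q[R^21_{A_\sigma}]\ge\frac{P(D_\sigma)^2}{Q(D_\sigma)}\ge\frac9{16}M\,P(A_\sigma)^2.$$
This proves the first assertion.

Now take an accurate procedure that uses at most $t$ queries, and run it on $A_*$. For some $\sigma\in\Sigma$, it queries a point of $D_\sigma$ with probability at most $t/M$. Unless it does so, it behaves identically on $A_*$ and on $A_*\cup A_\sigma$, given the same random numbers. Both events lie in $\mathcal E_L$. Their probabilities differ by a factor greater than four, so no output is acceptable for both. Hence $t/M\ge1/3$. ∎

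**Remark 5.1.** Part (ii) shows that a condition on rarity is needed for efficiency over all of $\mathcal M_n$. When $L$ is of order $\log n$, the lower bound is $e^{c'L}$ for some $c'>0$.

**Remark 5.2.** Monotonicity in the path cannot be weakened to monotonicity in the separate increments. For $L_0\le L\le n$ and $k=\lfloor L/40\rfloor$, the events $\{Y_j\ge40\sigma_j,\ j\le k\}$ satisfy (15). The same proof then gives the lower bound $e^{cL}$ for that larger class.

## 6. Concluding remarks.

Uniform efficiency extends from an interval of thresholds for one light-tailed sum to all increasing path events of all real-valued random walks, provided $\log(1/P(A))$ grows faster than $\log^{14}(n+1)$. For probabilities down to $e^{-n}$ and large $n$, the logarithm of the best worst-case relative second moment over $\mathcal M_n$ lies between $c\sqrt{n\log n}$ and $C\sqrt n\log^7n$. The same bounds hold for the logarithm of the number of adaptive queries.

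We have not optimized the constants or the power of the logarithm. The bound is not meant to compete with a sampler tailored to one well-understood problem, such as the polynomial bound in [6]. The exact logarithmic factor remains open, as does the location of the threshold for uniform efficiency between $L=\log n$ and $L=\log^{14}n$. Vector-valued increments would need a further idea, because the translation in §4.2 relies on the total order of the real line.

## References

[1] Bucklew, J. A., S. Nitinawarat, J. Wierer. 2004. Universal simulation distributions. *IEEE Trans. Inform. Theory* **50** 2674–2685.

[2] Chan, H. P., T. L. Lai. 2007. Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* **17** 440–473.

[3] Chen, B., J. Blanchet, C.-H. Rhee, B. Zwart. 2019. Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. *Math. Oper. Res.* **44** 919–942.

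[4] Deo, A., K. Murthy. 2021. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

[5] Dupuis, P., H. Wang. 2007. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32** 723–757.

[6] Glasserman, P., S. Juneja. 2008. Uniformly efficient importance sampling for the tail distribution of sums of random variables. *Math. Oper. Res.* **33** 36–50.

[7] Glasserman, P., Y. Wang. 1997. Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* **7** 731–746.

[8] Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37** 185–194.

[9] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[10] Juneja, S., P. Shahabuddin. 2002. Simulating heavy tailed processes using delayed hazard rate twisting. *ACM Trans. Model. Comput. Simulation* **12** 94–118.

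[11] Kroese, D. P., R. Y. Rubinstein. 2004. The transform likelihood ratio method for rare event simulation with heavy tails. *Queueing Systems* **46** 317–351.

[12] Mauldin, R. D., W. D. Sudderth, S. C. Williams. 1992. Pólya trees and random distributions. *Ann. Statist.* **20** 1203–1221.

[13] Sadowsky, J. S., J. A. Bucklew. 1990. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* **36** 579–588.

[14] Siegmund, D. 1976. Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.* **4** 673–684.

[15] Willems, F. M. J. 1996. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inform. Theory* **42** 2210–2217.
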